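# Critical Arousal and Universal Bowing in Serial Learning: Exact Solution of the Nonlinear Network in the Rapid-Presentation, Zero-Threshold Limit

Claude

*Autonomous unpublished manuscript*

The serial learning network of Grossberg and Pepe has been analyzed through its bare field, which omits the feedback of learned associations on activity. We keep this feedback and solve the network exactly in the limit of a single rapid presentation, with negligible spiking threshold and initial associations. One arousal parameter $g$ remains. If $g\le1$, lists of every length leave bounded associations. If $g>1$, activity blows up during a long enough list, at a time of order $(g-1)^{-3/4}$ for $g$ near 1. For $0<g\le1$ and long lists, primacy dominates recency, which is the opposite of the bare field's prediction at zero threshold. For $g<1$, the hardest position of a long list is asymptotically its middle. At $g=1$, traces decay like $t^{-5/3}$, and the rescaled serial position curve tends to an explicit, parameter-free, skewed bow whose minimum lies at the fraction $0.557\ldots$ of the list. The solution rests on a Schrödinger operator whose Weyl function satisfies a cubic equation.

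**KEY WORDS:** Serial learning; neural networks; overarousal; primacy vs. recency; bowing and skewing; critical exponents; inverse spectral theory; many-body problems.

## 1. INTRODUCTION

The middle of a list is harder to learn than its ends, the hardest position lies somewhat past the middle, and the beginning is easier than the end. Grossberg [1] and Grossberg and Pepe [2] sought to derive these facts from a network in which activity builds associations and associations carry activity. They could not compute the associations of that nonlinear network, and so studied its *bare field*, in which the second process is deleted. There, skewing and the dominance of primacy come from a positive spiking threshold. At zero threshold, their model of overarousal, the bow is central and recency dominates.

This paper computes the associations of the nonlinear network. We take one presentation, so rapid that a trace outlasts many items, and we let the threshold and the initial associations be negligible. The feedback is comparable to the passive decay of activity and is kept to all orders. Three phenomena appear that the bare field lacks.

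First, overarousal is a sharp transition, located at a value $g=1$ of an explicit parameter. We determine the blow-up time above the transition and its critical exponent (Theorem 2).

Second, for every $0<g\le1$, feedback alone makes primacy dominate recency in long lists (Theorem 3). In this regime the zero-threshold conclusion of [2, Theorem 4] is reversed.

Third, at $g=1$ the exponentially decaying cells collectively forget by a power law. The serial position curve of a long list then takes a skewed shape that is independent of list length and of the network constants (Theorem 4). McCrary and Hunter [3] reported an invariance of this kind in normalized error curves. Its empirical scope has been disputed [4], and we make no claim about fitting data.

All three results come from the exact solution in Theorem 1. Statements about long lists take the rapid-presentation limit first and let the duration of the list grow afterwards.

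The closest later work that we know is the following. Clark and Abbott [5] use the fact that Hebbian plasticity acts as a memory kernel given by the autocorrelation of activity, as in Eq. (5) below. They study stationary states of random networks, mainly by numerical solution of mean-field equations. Centorrino, Bullo, and Russo [6] give sufficient conditions for contraction of Hebbian networks. Duerinckx, Geshkovski, and Rossi [7] prove a U-shaped retrieval profile for a causal attention model with fixed weights, under a smallness condition; see also [8].

Two ideas are borrowed from other subjects. The conservation law (13) resembles the balance laws of linear network training [9]. The cubic (10) was suggested by the algebraic solution of Kreweras's lattice walks [10], whose kernel also arises from our stationary equation.

## 2. THE LEARNING NETWORK

The network of [2], with one cell for each of $L$ items and no decay of associations, is

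$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_{j\ne k}[x_j(t-\tau)-\Gamma]^+z_{jk}(t)+J(t-(k-1)\tau),\tag{1}$$

$$\dot z_{jk}(t)=\delta\,[x_j(t-\tau)-\Gamma]^+x_k(t),\qquad j\ne k.\tag{2}$$

Learning is measured by the relative associational strengths $y_{jk}=z_{jk}/\sum_{m\ne j}z_{jm}$. The bare field is the case $\beta=0$. Put $A=\int J$ and define the *arousal*

$$g=\frac{27\,\beta\delta A^2}{8\,\alpha^3\tau}.\tag{3}$$

This number does not depend on the unit of time. **We choose that unit so that $\alpha=3/2$**, and assume:

(a) Initially $x_k=0$ on $[-\tau,0]$ and $z_{jk}(0)=\epsilon\ge0$.

(b) The pulse $J$ is nonnegative, integrable, and supported in $[0,\tau]$.

(c) The arousal $g>0$ and the duration $T=L\tau$ are fixed as $L\to\infty$.

(d) The threshold $\Gamma\ge0$ satisfies $\Gamma/A\to0$, and $\beta\epsilon/\tau\to0$.

In the limit, an item is labeled by its presentation time $s$, which ranges over an interval $I$. Its trace satisfies $x(t,s)=0$ for $t<s$, $x(s,s)=1$, and, for $t>s$,

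$$\partial_tx(t,s)=-\alpha x(t,s)+\int_Iw(t,r,s)x(t,r)\,dr,\qquad w(t,r,s)=g\int_{-\infty}^tx(t',r)x(t',s)\,dt'.\tag{4}$$

We call (4) the *interacting field*. Eliminating $w$ gives

$$\partial_tx(t,s)=-\alpha x(t,s)+g\int_s^tC(t,t')x(t',s)\,dt',\qquad C(t,t')=\int_Ix(t,r)x(t',r)\,dr.\tag{5}$$

Integrate (5) against $e^{-\alpha t}$ and iterate from zero. The iterates increase to the minimal nonnegative solution, which is the one we use. By construction it:

- increases with $I$ and is continuous along increasing unions of intervals;
- commutes with translations, and at time $t$ depends only on $I\cap(-\infty,t]$;
- is a power series in $g$ with nonnegative coefficients.

If $I$ is bounded below, the usual contraction argument shows that the solution is unique and can be continued as long as it stays bounded.

Write $R(t,s)$ for $x(t,s)$ when $I=[0,\infty)$, and $t_*(g)\le\infty$ for its blow-up time. When $I=\mathbb R$ we have $x(t,s)=X(t-s)$, where

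$$X'=-\alpha X+g\,c*X,\qquad X(0)=1,\qquad c(t)=\int_0^\infty X(r)X(r+t)\,dr.\tag{6}$$

The listed properties give

$$R(t+h,s+h)\uparrow X(t-s)\quad(h\uparrow\infty),\qquad V(t):=2g\int_0^tR(t,r)^2dr\ \uparrow\ V_\infty:=2gc(0).\tag{7}$$

The final associations, their total, and the relative strength of the correct association are

$$W(r,s)=w(\infty,r,s),\qquad Z(s)=\int_IW(s,r)\,dr,\qquad B(s)=\frac{W(s,s)}{Z(s)}.$$

We write $W_I$ to display the interval, and $B_T$ when $I=[0,T]$. Thus $B_T$ is the serial position curve. Kernels are identified with integral operators, a hat denotes the Laplace transform, and $K$ denotes a positive constant that may change. The symbol $\Gamma(\cdot)$ with an argument is Euler's function.

**Proposition 1.** Let $0<g\le1$, and let $\zeta\in(0,1]$ solve $\zeta(3-\zeta)^2=4g$. Then $X$ is completely monotone, and

$$\ell:=\int_0^\infty X=\frac2{3-\zeta},\qquad g\ell^2=\zeta.$$

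Hence, for every $I$, we have $x\le1$, $W(r,s)\le W_{\mathbb R}(r,s)=gc(|r-s|)$, and $Z\le\zeta$.

*Proof.* Put $X_0=e^{-\alpha t}$. Let $X_{n+1}$ solve the linear equation (6) with $c$ replaced by the function $c_n$ formed from $X_n$. If $\ell_n=\int X_n$, then $\int_0^\infty c_n=\ell_n^2/2$, so $\ell_{n+1}=1/(\alpha-g\ell_n^2/2)$. These numbers increase to the least fixed point, which is $2/(3-\zeta)$. The $X_n$ increase to the minimal solution $X$.

Suppose that $X_n$ is a finite positive combination of decaying exponentials. Then so is $c_n$. The rational function $p+\alpha-g\hat c_n(p)$ therefore maps the upper half-plane into itself, and it is positive for $p\ge0$. Its reciprocal $\hat X_{n+1}$ has simple negative poles with positive residues. By induction every $X_n$ is completely monotone, and so is the limit. ∎

**Proposition 2.** Assume (a)–(d), and let $I=[0,T]$. Then $\beta z_{jk}(t)/\tau-w(t,j\tau,k\tau)\to0$, uniformly in $j\neq k$ and on every compact time interval on which the field is bounded. If $g\le1$, then also

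$$\max_{j<L}\,\bigl|\tau^{-1}y_{j,j+1}(\infty)-B_T(j\tau)\bigr|\to0.\tag{8}$$

*Proof.* Assign to cell $k$ the interval $[(k-1)\tau,k\tau)$. Regard $x_k/A$ and $\beta z_{jk}/\tau$ as step functions $x^L(t,s)$ and $w^L(t,r,s)$, defining the unused $z_{jj}$ by (2). Write $x^L=e^L+\tilde x^L$, where $e^L$ is the bare trace. Likewise write $x=e+\tilde x$, where $e=e^{-\alpha(t-s)}1_{t\ge s}$.

We have $0\le e^L\le1$. Outside the strip $|t-s|\le2\tau$, both $e^L(t,s)$ and $e^L(t-\tau,s)$ differ from $e(t,s)$ by $O(\tau)$. In the integrated equations for $\tilde x^L$ and $w^L$, this strip and the omitted term $j=k$ contribute $O(\tau)$. Also, $\tilde x$ is Lipschitz in $t$.

Let $\eta(t)$ be the supremum of $\|\tilde x^L-\tilde x\|_\infty+\|w^L-w\|_\infty$ up to time $t$. While $\eta\le1$, these remarks give

$$\eta(t)\le K\Bigl(\tau+\frac\Gamma A+\frac{\beta\epsilon}\tau\Bigr)+K\int_0^t\eta .$$

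Gronwall's inequality proves the first assertion.

Now let $g\le1$, and fix a small $\eta_0>0$. By Proposition 1 there is a $t_1>T+1$ such that, for large $L$, we have $x^L\le\eta_0$ on $[t_1-\tau,t_1]$ and $\sup_s\int w^L(t_1,r,s)\,dr\le1.1$. As long as this supremum is at most $1.2$, comparison in (1) gives $x^L\le\eta_0e^{-(t-t_1)/4}$. By (2), $w^L$ then grows by at most $3\eta_0^2$. If $3T\eta_0^2<0.1$, these bounds persist for all time. Hence $w^L(\infty)\to W$ uniformly. Since $W$ is continuous and positive, (8) follows. ∎

## 3. COMPUTATION OF THE ASSOCIATIONAL STRENGTHS

For $r,s\in I$, let $S(r,s)=x(\max(r,s),\min(r,s))$. This is the trace of the earlier item at the moment when the later one arrives. Put $q=V-V_\infty$.

Let $m_g(p)=p^{-1}+O(p^{-2})$ be the solution near $p=\infty$ of

$$p^2m^2=(1-m)(1-2m+gm^2).$$

By Lagrange inversion, $m_g$ is the Laplace transform of

$$Y_g(t)=\sum_{n\ge1}\frac{t^{n-1}}{n!}\,[v^{n-1}]\bigl((1-v)(1-2v+gv^2)\bigr)^{n/2},$$

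which is entire in $(t,g)$. Define

$$F(r,s)=\tfrac12\bigl[Y_g'(r+s)+Y_g'(|r-s|)\bigr],\qquad D(t)=\det(1+F)_{L^2(0,t)} .$$

**Theorem 1 (Exact Solution).** In I–III let $0<g\le1$.

(I) For every interval $I$,

$$3W=gS+W^2,\qquad W=\alpha-(\alpha^2-gS)^{1/2}.\tag{9}$$

(II) We have $V_\infty=\frac34\zeta(2-\zeta)$, and $u(p)=1/\hat X(p)$ satisfies

$$p^2u=(u-1/\ell)^2(u-\zeta).\tag{10}$$

(III) For $p>0$, the decaying solution $f_p$ of $f''=(q+p^2)f$ can be chosen positive on $[0,\infty)$, and

$$\int_s^\infty R(t,s)f_p(t)\,dt=\hat X(p)f_p(s),\qquad\frac{f_p'(0)}{f_p(0)}=\alpha-u(p).\tag{11}$$

(IV) For every $g>0$, the time $t_*$ is the first positive zero of $D$, or $\infty$ if there is none. On $[0,t_*)$,

$$V=g-\tfrac14-2(\log D)''.\tag{12}$$

Thus an explicit determinant gives the mean square activity $V$. The Schrödinger operator with potential $V$ diagonalizes the traces, and a square root gives the associations.

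*Proof of I.* First let $I$ be bounded below, and regard $w$ as a kernel in $(r,s)$. For $t>\max(r,s)$, Eq. (4) gives

$$\partial_t(w^2-2\alpha w)(r,s)=g\,\partial_t\bigl[x(t,r)x(t,s)\bigr].$$

If $r\le s$, then at $t=s$ we have $w(s,\cdot,s)=0$ and $x(s,r)x(s,s)=S(r,s)$. Therefore

$$(2\alpha w-w^2)(r,s)+g\,x(t,r)x(t,s)=gS(r,s),\qquad r,s\le t.\tag{13}$$

Letting $t\to\infty$ proves the first equation in (9). Monotone convergence extends it to every $I$. The operator $W$ is a Gram kernel with row integrals at most 1, so $0\le W\le1$ on $L^2(I)$. Hence $\alpha-W$ is the positive square root of $\alpha^2-gS$.

*Proof of II.* Take $I=[0,\infty)$ and differentiate (4). The boundary term vanishes because $w(t,t,s)=0$. We obtain $R_{tt}=(w-\alpha)^2R+\frac12VR$, where $w$ acts on the second variable of $R$. By (13), $(w-\alpha)^2=\alpha^2+g\,x\otimes x-gS$ on $[0,t]$. Splitting the integral against $S$ at $s$ gives

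$$R_{tt}(t,s)=(\alpha^2+V(t))R(t,s)-g\int_s^tR(t,r)R(r,s)\,dr-gC(t,s).\tag{14}$$

Let $s\to\infty$ with $t-s$ fixed. By (7),

$$X''=(\alpha^2+V_\infty)X-gX*X-gc.$$

Transform this equation and use $g\hat c=p+\alpha-u$, which follows from (6). The result is

$$p^2-V_\infty=(u-\alpha)^2-g/u.\tag{15}$$

At $p=0$ we have $u=1/\ell=(3-\zeta)/2$, which gives $V_\infty$. Comparison of coefficients turns (15) into (10).

*Proof of III.* Let $R$ act by $R\psi(t)=\int_0^tR(t,s)\psi(s)\,ds$, and put

$$U\psi=\psi'+\alpha\psi-g\int_0^tC(t,s)\psi(s)\,ds.$$

By (5), $U$ and $R$ are mutually inverse on smooth functions that vanish near 0. Since $R(t,t)=1$ and $R_t(t,t)=-\alpha$, Eq. (14) says that $(\partial^2-V)R=U-2\alpha+\alpha^2R-gR^2$. On such functions, therefore,

$$\partial^2-V=(U-\alpha)^2-gR.$$

In particular, $\partial^2-V$ commutes with $R$.

Since $q\to0$, the bounded solution $f=f_p$ is unique up to a factor. We may take it eventually positive and decreasing, and $f'/f\to-p$. For $\psi\in C_c^\infty(0,\infty)$, the function $R\psi$ and its first two derivatives are bounded and vanish near 0. Hence

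$$\int(R^*f)\,(\partial^2-q-p^2)\psi=\int f\,(\partial^2-q-p^2)R\psi=0 .$$

So $R^*f$ is a bounded solution, and is a multiple of $f$. The multiple equals $\int_0^\infty R(s+r,s)f(s+r)f(s)^{-1}dr$ for large $s$. This tends to $\hat X(p)$ by (7) and dominated convergence, which proves the first equation in (11). If $f$ had a last zero, that equation would fail there. Thus $f>0$.

Finally, $RU\psi=\psi$ gives $U^*R^*f=f$, that is,

$$\hat X(p)\Bigl[-f'(s)+\alpha f(s)-g\int_s^\infty C(t,s)f(t)\,dt\Bigr]=f(s).$$

Since $C(t,0)=0$, setting $s=0$ gives the second equation in (11).

*Proof of IV.* We use the Gelfand–Levitan theorem in the following form [11, 12]. Let $P$ be bounded and continuous on $[0,\infty)$, and let $f$ be the decaying solution of $f''=(P+p^2)f$. Suppose that the Weyl function $f(0)/(\alpha f(0)-f'(0))$ equals $\hat Y(p)$ for large $p$, and form $F$ from $Y$ as above. Then the equation

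$$\mathcal K(t,s)+F(t,s)+\int_0^t\mathcal K(t,r)F(r,s)\,dr=0,\qquad 0\le s\le t,$$

is uniquely solvable, and $\mathcal K(t,t)=\alpha+\frac12\int_0^tP$. Fredholm's formula gives $\mathcal K(t,t)=-D'(t)/D(t)$; compare [13].

For $g\le1$, take $P=V-g+\frac14$. By (11) and (15), the reciprocal $u$ of its Weyl function satisfies $u\sim p$ and

$$p^2=(u-\alpha)^2-\frac gu+g-\frac14=\frac{(u-1)(u^2-2u+g)}u .$$

The Weyl function is therefore $m_g$, and

$$D(t)=\exp\Bigl\{-\alpha t-\tfrac12\int_0^t(t-s)\bigl(V(s)-g+\tfrac14\bigr)ds\Bigr\}.\tag{16}$$

Now let $g_0>1$ and $t<t_*(g_0)$. The power series of $V$ in $g$ has nonnegative coefficients and converges at $g_0$. Both sides of (16) are thus analytic for $|g|<g_0$ and continuous up to $g_0$. So (16) holds at $g_0$. This gives (12), and shows that $D>0$ on $[0,t_*)$.

If $t_*<\infty$ and $D(t_*)\ne0$, then $V$ is bounded on $[0,t_*)$. So is $C$, by the Schwarz inequality, and so is $R$, by (5). The solution could then be continued, a contradiction. ∎

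## 4. OVERAROUSAL AND THE LONGEST LIST

The bare field stays bounded at every input intensity. The interacting field does not.

**Theorem 2 (Overarousal Transition).** If $g\le1$, then $t_*=\infty$. If $g>1$, then $t_*<\infty$. There is an absolute constant $K$ such that

$$K^{-1}(g-1)^{-3/4}\le t_*(g)\le K(g-1)^{-3/4},\qquad1<g\le2 .$$

For the network under (a)–(d), it follows that $\beta\max_k\sum_jz_{jk}(\infty)\to\infty$ whenever $T\ge t_*$. Indeed, bounded row integrals of $w$ would keep $x$ bounded, and Proposition 2 applies up to any time less than $t_*$.

Here and below we use Landau's theorem [14]: the abscissa of convergence of the Laplace transform of a nonnegative function, if finite, is a singular point of the transform.

*Proof.* The first assertion is contained in Proposition 1. Since $t_*$ is nonincreasing in $g$, it suffices to prove the lower bound for $\mu=g-1\in(0,1]$ and the upper bound for small $\mu$.

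For real even $\varphi\in L^2(-t,t)$, put $\hat\varphi(p)=\int e^{-pr}\varphi(r)\,dr$. Plancherel's theorem gives

$$Q_g(\varphi):=2\langle(1+F)\varphi,\varphi\rangle_{L^2(0,t)}=\frac1{2\pi i}\int p\,m_g(p)\,\hat\varphi(p)^2\,dp\tag{17}$$

on a vertical line far to the right. By Theorem 1(IV), $t_*>t$ if $Q_g$ is positive definite. If $Q_g$ takes a negative value, then $t_*\le t$, since the bottom of the spectrum of $1+F$ is continuous in $t$.

*Step 1: comparison with $g=1$.* At $g=1$ we have $\zeta=\ell=1$ and $m_1=\hat X=1/u$. Since $u=p+\frac32-\hat c$ and $|\hat c|\le\frac12$, we have $\operatorname{Re}u\ge1$ and $|u|\ge\frac23|1+p|$ for $\operatorname{Re}p\ge0$.

The function $v=1/m_g-1$ solves

$$v^3+\mu v=p^2(1+v).\tag{18}$$

At $\mu=0$ the relevant root is $v_1=u-1$, and $|v_1|^3=|p|^2|u|\ge|p|^2$. With $v=v_1+h$, Eq. (18) becomes

$$v_1^2(2+1/u)h+\bigl[3v_1h^2+h^3+\mu(v_1+h)\bigr]=0 .$$

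Suppose that $|p|^{4/3}>10\mu$. On the circle $|h|=\mu/|v_1|$, the first term has modulus at least $2\mu|v_1|$, and the bracket at most $1.41\mu|v_1|$. By Rouché's theorem there is exactly one root inside. This root continues $m_g$ analytically to the region $\operatorname{Re}p>0$, $|p|^{4/3}>10\mu$, where

$$|m_g-m_1|\le K\mu|p|^{-2/3}|1+p|^{-2},\qquad|1-m_g|\le K|p|^{2/3}.\tag{19}$$

Formula (17) holds on every vertical line in this region.

*Step 2: lower bound.* Let $\mu t^{4/3}<1/10$, and use the line $\operatorname{Re}p=1/t$. By (19),

$$|Q_g(\varphi)-Q_1(\varphi)|\le K\mu t^{4/3}\int_{\operatorname{Re}p=1/t}\Bigl|\frac p{1+p}\Bigr|^{5/3}|\hat\varphi(p)|^2\,|dp| .$$

The function $(p/(1+p))^{5/6}e^{-pt}\hat\varphi(p)$ belongs to the Hardy space $H^2$ of the right half-plane. So the last integral is at most $e^2$ times the same integral over the imaginary axis.

On that axis, $Q_1$ has symbol $\operatorname{Re}[i\omega\hat X(i\omega)]$. This increases with $|\omega|$, because $X$ is completely monotone. It is asymptotic to $\frac{\sqrt3}2|\omega|^{5/3}$ at 0, because $1-\hat X(p)\sim p^{2/3}$. Hence it is at least $K^{-1}\min(|\omega|^{5/3},1)$. It follows that $|Q_g-Q_1|\le K\mu t^{4/3}Q_1$, so $Q_g$ is positive definite when $\mu t^{4/3}$ is small.

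*Step 3: upper bound.* Fix an even $\varphi\in C_c^\infty$, and put $\varphi_\mu(r)=\varphi(\mu^{3/4}r)$. In (17) we may replace $m_g$ by $m_g-1$, since $\int p\hat\varphi_\mu^2\,dp=0$. Substitute $p=\mu^{3/4}P$ with $\operatorname{Re}P=6$. Equations (18) and (19) and dominated convergence give, as $\mu\to0$,

$$\mu^{-1/2}Q_g(\varphi_\mu)\to Q_*(\varphi):=-\frac1{2\pi i}\int P\,\Lambda(P^2)\,\hat\varphi(P)^2\,dP .$$

Here $\Lambda(z)\sim z^{1/3}$ solves $\Lambda^3+\Lambda=z$.

For the Gaussian with $\hat\varphi^2=e^{\lambda P^2}$, integration by parts gives

$$2\lambda\,Q_*(\varphi)=\Theta(\lambda):=\frac1{2\pi i}\int\Lambda'(z)e^{\lambda z}\,dz,$$

taken along the parabola $z=P^2$. By Cauchy's formula, $\hat\Theta(z)=\Lambda'(z)$ for large real $z$. Now $\Lambda'=1/(1+3\Lambda^2)$ is analytic along the whole real axis. If $\Theta$ were nonnegative, Landau's theorem would make $\Lambda'$ a convergent Laplace integral, and hence monotone, on all of $\mathbb R$. But $\Lambda'$ is even and nonconstant.

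So $Q_*$ is negative on some Gaussian, and therefore on a smooth even truncation $\varphi$ of it. For small $\mu$ we get $Q_g(\varphi_\mu)<0$, which gives $t_*\le K\mu^{-3/4}$. ∎

## 5. ASSOCIATIONAL SPAN

Below the critical arousal, the span of the associations is finite. At the critical arousal it diverges, and the decay of a trace depends on the ratio of the present time to the time of presentation. Define

$$c_0=\frac2{3\Gamma(1/3)},\qquad a=2^{2/3}\frac{\Gamma(11/12)}{\Gamma(1/4)},\qquad b=2^{2/3}\frac{\Gamma(3/4)}{\Gamma(1/12)},$$

$$\varrho(v)=2^{5/3}c_0\,v^{1/2}(1-v^2)^{-5/3},\qquad0<v<1.$$

**Proposition 3.** If $0<g<1$, then $X(t)=e^{-(\kappa+o(1))t}$ for some $\kappa\in(0,\alpha]$. If $g=1$, then as $t,s\to\infty$,

$$X(t)\sim c(t)\sim c_0t^{-5/3},\qquad q(t)\sim-\frac5{36\,t^2},\tag{20}$$

$$s^{2/3}\Bigl(1-\int_s^{s/\xi}R(t,s)\,dt\Bigr)\to b+\int_0^\xi\varrho,\tag{21}$$

$$s^{2/3}\Bigl(1-\int_0^sR(s,r)\,dr\Bigr)\to a.\tag{22}$$

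The limit (21) is locally uniform in $\xi\in[0,1)$, with $s/0=\infty$.

*Proof.* If $g<1$, then $\zeta<1<1/\ell$. Equation (10) reads $p=(u-1/\ell)\sqrt{1-\zeta/u}$, which is analytically invertible near $p=0$. By Landau's theorem, $\hat X$ has a negative abscissa of convergence $-\kappa$. We have $\kappa\le\alpha$ because $X\ge e^{-\alpha t}$. Since $X$ is log-convex, $t^{-1}\log X(t)\to-\kappa$.

Now let $g=1$. We use Karamata's Tauberian theorem and the monotone density theorem [15]. Equation (10) gives $1-\hat X(p)\sim p^{2/3}$, so $X(t)\sim c_0t^{-5/3}$. Dominated convergence in (6) gives $c(t)/X(t)\to\ell=1$. The rest takes four steps.

*Step 1: the potential.* Let $h''=qh$, $h(0)=1$, and $h'(0)=\frac12$. By (11), $h$ is the locally uniform limit of $f_p/f_p(0)$ as $p\downarrow0$. So $h\ge0$, and then $h>0$ because it cannot have a double zero. Since $q\le0$, $h$ is concave, and hence nondecreasing.

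Put $N=\int_0^th^{-2}$ and $M=\int_0^th^2$. As a function of $N$, the quotient $v=f_p/h$ solves the string equation $v_{NN}=p^2(dM/dN)v$, and it tends to zero at the far end. By (11), the characteristic function of this string at $z=p^2$ is

$$-\frac{v(0)}{v_N(0)}=\frac1{u(p)-1}\sim z^{-1/3}\qquad(z\downarrow0).$$

Kasahara's theorem [16] states that if the characteristic function of a string is asymptotic to a constant times $z^{-\nu}$ at 0, with $0<\nu<1$, then the string is infinite and $M\sim\mathrm{const}\cdot N^{1/\nu-1}$. Thus $M\sim\mathrm{const}\cdot N^2$.

Since $dM/dN=h^4$ is monotone, $h^4\sim\mathrm{const}\cdot N$. Integration of $dt=h^2dN$ gives $h\sim\mathrm{const}\cdot t^{1/6}$. Since $h'$ is monotone, $h'\sim h/(6t)$. Finally,

$$h'(t)-h'(\lambda t)=\int_t^{\lambda t}|q|h,$$

and $|q|$ is monotone. Letting $t\to\infty$ and then $\lambda\downarrow1$ gives $|q|\sim5/(36t^2)$.

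*Step 2: a limiting equation.* Fix $k>0$. For $\theta>1$ put

$$\rho_s(\theta)=s^{5/3}R(s\theta,s),\qquad b_s=s^{2/3}\Bigl(1-\int_s^\infty R(t,s)\,dt\Bigr),\qquad\chi_s(\theta)=\frac{f_{k/s}(s\theta)}{f_{k/s}(s)}.$$

Equation (11) becomes

$$b_s+\int_1^\infty(1-\chi_s)\rho_s\,d\theta=s^{2/3}\bigl(1-\hat X(k/s)\bigr)\to k^{2/3}.$$

We have $\chi_s''=(k^2+s^2q(s\theta))\chi_s$ and $\chi_s(1)=1$. Positivity of $\chi_s$ on $[\frac12,2]$ bounds $\chi_s'(1)$. By (20), $\chi_s$ decreases beyond a point independent of $s$. Hence $|1-\chi_s|\le K\min(\theta-1,1)$, and $\chi_s$ converges to the bounded solution of $\chi''=(k^2-\frac5{36}\theta^{-2})\chi$ with $\chi(1)=1$. In terms of the modified Bessel function, this is

$$\chi(\theta)=\theta^{1/2}K_{1/3}(k\theta)/K_{1/3}(k).$$

By (7) and (20), the functions $(\theta-1)^{5/3}\rho_s$ are uniformly bounded. The numbers $b_s$ are therefore bounded too. Along any subsequence on which the former converge weak-$*$ and the latter converge, the limits $\rho$ and $b_*$ satisfy

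$$b_*+\int_1^\infty(1-\chi)\rho\,d\theta=k^{2/3}\qquad\text{for all }k>0.\tag{23}$$

*Step 3: solution of (23).* The standard integral for the Bessel function gives

$$\int_0^\infty e^{-\theta^2\lambda-k^2/4\lambda}\lambda^{-1\mp1/3}\,d\lambda=2\Bigl(\frac k{2\theta}\Bigr)^{\mp1/3}K_{1/3}(k\theta).$$

Multiply (23) by $2(k/2)^{-1/3}K_{1/3}(k)$ and use these formulas. The bound on $\rho$ justifies Fubini's theorem, and we find

$$\int_0^\infty e^{-\lambda-k^2/4\lambda}\lambda^{-4/3}\Bigl[b_*+\int_1^\infty\bigl(1-\theta^{1/6}e^{-(\theta^2-1)\lambda}\bigr)\rho\,d\theta-(2\lambda)^{2/3}\Bigr]d\lambda=0 .$$

This is a Laplace transform in the variable $1/(4\lambda)$, so the bracket vanishes identically. Differentiating the bracket in $\lambda$ gives

$$\int_1^\infty e^{-(\theta^2-1)\lambda}(\theta^2-1)\theta^{1/6}\rho\,d\theta=\tfrac23\,2^{2/3}\lambda^{-1/3}.$$

A second Laplace inversion yields

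$$\rho(\theta)=c_0\Bigl(\frac{2\sqrt\theta}{\theta^2-1}\Bigr)^{5/3}.$$

The substitution $v=1/\theta$ takes $\rho\,d\theta$ to $\varrho\,dv$. Letting $\lambda\downarrow0$ in the bracket gives $b_*=\int_0^1(v^{-1/6}-1)\varrho\,dv$. Analytic continuation of Euler's beta integral gives, for $n>\frac13$,

$$2^{5/3}c_0\int_0^1\frac{v^{1/3}-v^n}{(1-v^2)^{5/3}}\,dv=2^{2/3}\,\frac{\Gamma(\frac n2+\frac12)}{\Gamma(\frac n2-\frac16)}.\tag{24}$$

With $n=\frac12$ this shows that $b_*=b$. The limits do not depend on the subsequence, so (21) holds. The convergence is locally uniform because both sides are monotone in $\xi$ and the limit is continuous.

*Step 4: proof of (22).* The function $\psi(s)=1-\int_0^sR(s,r)\,dr$ is nonincreasing, by (7). By Fubini's theorem,

$$\int_0^T\psi=\int_0^T\Bigl(1-\int_s^TR(t,s)\,dt\Bigr)ds .$$

The integrand on the right is at most $K[s^{-2/3}+(T-s)^{-2/3}]$. By (21) and dominated convergence,

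$$T^{-1/3}\int_0^T\psi\to\int_0^1\xi^{-2/3}\Bigl(b+\int_0^\xi\varrho\Bigr)d\xi=3\int_0^1(v^{-1/6}-v^{1/3})\varrho\,dv .$$

This equals $3a$, by (24) with $n=\frac56$. The monotone density theorem gives (22). ∎

## 6. BOWING, SKEWING, AND PRIMACY VS. RECENCY

Put $W_0=gc(0)=V_\infty/2$. By Theorem 1(II), the correct association in a doubly infinite list has relative strength

$$B_\infty=W_0/\zeta=\tfrac38(2-\zeta).$$

As arousal rises from zero to its critical value, response interference reduces this strength by exactly one half.

**Theorem 3 (Primacy Dominates Recency).** Let $0<g\le1$. For every $s\ge0$ and every $\xi\in(0,1)$,

$$\lim_{T\to\infty}B_T(s)\;>\;\lim_{T\to\infty}B_T(T-s)\;>\;\lim_{T\to\infty}B_T(\xi T)=B_\infty .$$

That is, both ends of a long list are easier than its interior. Each position near the beginning is also easier than its mirror image near the end.

**Theorem 4 (Position and Shape of the Bow).** Let $s_T$ be any point of $[0,T]$ at which $B_T$ is least.

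(I) If $0<g<1$, then $s_T/T\to\frac12$ as $T\to\infty$.

(II) If $g=1$, then, locally uniformly in $\xi\in(0,1)$,

$$T^{2/3}\Bigl(\frac{B_T(\xi T)}{B_\infty}-1\Bigr)\to\Phi(\xi):=\xi^{-2/3}\Bigl[a+b+\frac{2^{8/3}}{3\Gamma(1/3)}\int_0^\xi\frac{v^{1/2}\,dv}{(1-v^2)^{5/3}}\Bigr].\tag{25}$$

The function $\Phi$ strictly decreases up to a point $\xi_*=0.557\ldots$ and strictly increases after it. Moreover, $s_T/T\to\xi_*$.

By (8), these theorems carry over to the finite network.

**Corollary 1.** Assume (a)–(d), with $0<g\le1$, and let $\eta>0$. For every sufficiently large $T$, and then for all sufficiently large $L$,

$$y_{12}(\infty)>y_{L-1,L}(\infty).$$

Furthermore, every position $j$ that minimizes $y_{j,j+1}(\infty)$ satisfies $|j/L-\frac12|<\eta$ if $g<1$, and $|j/L-\xi_*|<\eta$ if $g=1$.

The corollary includes $\Gamma=0$, where the bare field has $y_{12}(\infty)<y_{L-1,L}(\infty)$ [2]. The bare advantage of recency comes from the one-item signal delay, and it vanishes as $\tau\to0$. The advantage that feedback gives to primacy survives this limit. Early items meet fewer existing associations, so their traces fade sooner and collect fewer remote associations.

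## 7. PROOFS OF THE SERIAL POSITION THEOREMS

We first show that a loss of total association outweighs the accompanying loss of correct association. Since $S(s,s)=1$, Eq. (9) gives

$$3W(s,s)=g+\int W(s,r)^2\,dr .$$

Suppose that two kernels satisfy this equation at $s$, and that $0\le W\le\tilde W\le W_0$ pointwise after extension by zero. Subtraction gives

$$\tilde W(s,s)-W(s,s)\le\tfrac23W_0\,\bigl(\tilde Z(s)-Z(s)\bigr).\tag{26}$$

Take $\tilde W=W_{\mathbb R}$ and put $\Delta=\zeta-Z$. Then

$$\frac{1-2\Delta/3}{1-\Delta/\zeta}\le\frac B{B_\infty}\le\frac\zeta Z .$$

We have $\zeta\le1$, and $W\ge gS/3\ge\frac g3e^{-\alpha|r-s|}$. So for every interval of length at least 1,

$$\tfrac13\Delta(s)\le\frac{B(s)}{B_\infty}-1\le K\Delta(s),\tag{27}$$

with $K$ depending only on $g$. If $d$ is the distance from $s$ to the complement of $I$, the missing items alone give

$$\Delta(s)\ge g\int_d^\infty c(r)\,dr>0.\tag{28}$$

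*Proof of Theorem 3.* For $r,s\ge0$, let

$$W^{\rm b}(r,s)=W_{[0,\infty)}(r,s),\qquad W^{\rm e}(r,s)=W_{(-\infty,0]}(-r,-s),$$

and use the same superscripts for $S$, $Z$, and $B$. By monotone convergence, the three limits in the theorem are $B^{\rm b}(s)$, $B^{\rm e}(s)$, and $B_\infty$. Inequalities (27) and (28) give $B^{\rm e}>B_\infty$.

By causality, $S^{\rm e}(r,s)=X(|r-s|)$. For the list $[0,\infty)$ we have $C(t,t')<c(|t-t'|)$, so (5) gives $R(t,s)<X(t-s)$ for $t>s$. Thus $S^{\rm b}<S^{\rm e}$ off the diagonal.

The square root in (9) is a power series in $gS$ with positive coefficients. It converges uniformly as a series of kernels, because $S\le1$ and the row integrals of $gS$ are at most $2<\alpha^2$. Hence $W^{\rm b}\le W^{\rm e}$ pointwise, and $H:=Z^{\rm e}(s)-Z^{\rm b}(s)>0$. By (26),

$$B^{\rm b}(s)\ge\frac{W^{\rm e}(s,s)-\frac23W_0H}{Z^{\rm e}(s)-H}>B^{\rm e}(s).$$

The last inequality holds because $\frac23W_0<B_\infty<B^{\rm e}(s)$. ∎

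*Proof of Theorem 4.* Let $I=[0,T]$, and put

$$\sigma(s)=2\ell-\int_0^sR(s,r)\,dr-\int_s^TR(t,s)\,dt\ \ge0 .$$

Apply (9) to the constant function 1, and use $3\zeta-\zeta^2=2g\ell$. This gives $(3-\zeta)\Delta=g\sigma+W\Delta$. Since $3-\zeta\ge2$ and the row integrals of $W$ are at most 1,

$$\Delta=g\sum_{n\ge0}(3-\zeta)^{-n-1}W^n\sigma.\tag{29}$$

*The case $g=1$.* Proposition 3 and its proof show that $T^{2/3}\sigma(\xi T)\to\Phi(\xi)$ locally uniformly, and that $\sigma(s)\le K[s^{-2/3}+(T-s)^{-2/3}]$. In particular $\int_0^T\sigma\le KT^{1/3}$.

If $n$ steps cover a distance $d$, one of them has length at least $d/n$. So (20) and $W\le W_{\mathbb R}$ give

$$W^n(s,r)\le Kn^{8/3}|s-r|^{-5/3}.$$

Let $s=\xi T$, with $\xi$ in a compact subset of $(0,1)$, and let $\eta>0$ be small. The region $|r-s|>\eta T$ contributes $O(n^{8/3}T^{-4/3})$ to $W^n\sigma(s)$. On the complementary region the mass of $W^n(s,\cdot)$ tends to 1, by monotone convergence. Letting $T\to\infty$ and then $\eta\to0$ gives $T^{2/3}W^n\sigma(s)\to\Phi(\xi)$ for each $n$. These terms are bounded by $K(1+n^{8/3})$, so (29) yields

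$$T^{2/3}\Delta(\xi T)\to\Phi(\xi),$$

uniformly on the compact set.

The numerator of $B$ varies much less. By (7) and (20),

$$W_0\ge W(s,s)\ge\int_0^{\eta T}R(s+r,s)^2dr\ge\int_0^{\eta T}R(s,s-r)^2dr\ge\frac{V(s)}2-\int_{\eta T}^\infty X^2=W_0-O(T^{-2}).$$

This proves (25).

Differentiation of (25) shows that $\Phi'(\xi)$ has the sign of $G(\xi)-(a+b)/(2^{5/3}c_0)$, where

$$G(\xi)=\sum_{n\ge0}\frac{(5/3)_n}{n!}\Bigl(\frac32-\frac2{4n+3}\Bigr)\xi^{2n+3/2}\tag{30}$$

and $(5/3)_n$ is the rising factorial. All coefficients are positive, and $G$ increases from 0 to $\infty$ on $(0,1)$. So $\Phi'$ changes sign exactly once. The root is evaluated in Section 8.

Within distance $\eta T$ of either end, (20), (27), and (28) give $T^{2/3}(B_T/B_\infty-1)\ge K^{-1}\eta^{-2/3}$ for large $T$. For small $\eta$ this exceeds $\Phi(\xi_*)+1$. Hence $s_T/T\to\xi_*$.

*The case $g<1$.* Fix $\gamma\in(0,\kappa)$. The numbers $u(-\gamma)<u(\gamma)$ are two roots of the cubic (10) with $p^2=\gamma^2$. The three roots have product $g$ and sum 3, so the third is $\nu=g\hat X(\gamma)\hat X(-\gamma)$. At $\gamma=0$ we have $\nu=\zeta<u(0)$.

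Differentiation of (15) at $p=-\gamma\neq0$ shows that $u(-\gamma)$ is a simple root, so it never meets $\nu$. By continuity, $\nu$ remains the smallest root. Therefore

$$\nu<1,\qquad g\hat X(\gamma)\hat X(-\gamma)^2<1.\tag{31}$$

Both inequalities also hold at $\gamma=0$.

Let $\mathcal X(t,s)=X(t-s)1_{t\ge s}$. Extend $R$ by zero to $s<0$, and put $E=\mathcal X-R$ and $E_0=\mathcal X1_{s<0}$. A subscript $+$ will denote restriction of a kernel to $t\ge s$. For $s\ge0$, variation of constants in (5) gives $E=g\,\mathcal X(\mathcal X\mathcal X^*-RR^*)_+R$. Hence

$$0\le E\le E_0+\mathcal LE,\qquad\mathcal LE:=g\,\mathcal X\,(E\mathcal X^*+\mathcal XE^*)_+\,\mathcal X .$$

Suppose that a kernel is bounded by $e^{-\gamma(t+s)}n(t-s)$ with $n\in L^1(0,\infty)$. Its image under $\mathcal L$ has a bound of the same form. The middle factor multiplies $\|n\|_1$ by $\hat X(-\gamma)$, since the restriction keeps half of a symmetric sum. The left and right factors multiply it by $\hat X(-\gamma)$ and $\hat X(\gamma)$. By (31), $\mathcal L$ contracts such bounds.

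The case $\gamma=0$ and the bound $E\le\mathcal X$ show that the row and column integrals of $\mathcal L^jE$ tend to zero. Also, $E_0$ has a bound of the stated form with $n(r)=e^{\gamma r}X(r)$. Summing the series $\sum_j\mathcal L^jE_0$, we find that for $s\ge0$ both $\int_0^sE(s,r)\,dr$ and $\int_s^\infty E(t,s)\,dt$ are at most $Ke^{-\gamma s}$. Adding the tails of $X$ gives

$$\sigma(s)\le K\bigl(e^{-\gamma s}+e^{-\gamma(T-s)}\bigr).$$

The kernel $W_{\mathbb R}$ multiplies $e^{\pm\gamma s}$ by $\nu<1$. So by (29), $\Delta$ obeys the same bound, and $\Delta(T/2)\le Ke^{-\gamma T/2}$.

Let $d_T=\min(s_T,T-s_T)$. By (27), (28), and the monotonicity of $X$,

$$gX(1)X(d_T+2)\le\Delta(s_T)\le K\Delta(T/2)\le Ke^{-\gamma T/2}.$$

Proposition 3 now gives $\liminf d_T/T\ge\gamma/(2\kappa)$. Letting $\gamma\uparrow\kappa$ completes the proof. ∎

## 8. PARAMETRIC VALUES

The following numbers are evaluations of the closed formulas above.

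*Position of the bow.* We have $a\approx0.4621$, $b\approx0.1692$, and $(a+b)/(2^{5/3}c_0)\approx0.7991$. The series (30) converges geometrically and gives $G(0.557)\approx0.7970$ and $G(0.558)\approx0.8019$. Hence $0.557<\xi_*<0.558$.

*Shape of the bow.*

| $\xi$ | 0.2 | 0.4 | $\xi_*$ | 0.6 | 0.8 |
|---|---|---|---|---|---|
| $\Phi(\xi)$ | 1.99 | 1.44 | 1.35 | 1.36 | 1.63 |

Near the beginning of the list, $\Phi\sim(a+b)\xi^{-2/3}$. Near the end, $\Phi\sim(1-\xi)^{-2/3}/\Gamma(1/3)$. The ratio of the primacy amplitude to the recency amplitude is thus $(a+b)\Gamma(1/3)\approx1.69$.

*Input intensity.* In the original units, the critical pulse area is $A_c=(8\alpha^3\tau/27\beta\delta)^{1/2}$. Faster presentation and slower decay of potentials therefore lower the intensity at which the field becomes overaroused.

*Range of the results.* The theorems concern one presentation under conditions (a)–(d). They do not cover repeated trials, thresholds comparable to $A$, or the limit $L\to\infty$ at fixed $\tau$. Strict unimodality is proved for the critical limit curve $\Phi$, and is not claimed for each finite list.
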